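\documentclass[prb,twocolumn,floatfix]{revtex4}
\usepackage{amsfonts,amssymb,amsmath}

\begin{document}

\title{Replicon versus cusp operator in disordered systems:\\
a short proof with two groups of replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Mouhanna and Tarjus have shown that the replicon operator, which governs the stability of a replica symmetric solution, coincides with the operator that signals a nonanalytic field dependence when sources break replica symmetry explicitly. We give a short proof of this identity. The replicas are split into two groups of size $m$, and the propagator between the groups is varied. The coefficients $1,-2,1$ of the replicon then appear as the values at $m=0$ of three numbers of replica pairs. As in the original work, the setting is the 2-particle irreducible formalism, expanded in free replica sums with regular coefficients, and the replica limit is taken term by term. The proof allows any momentum dependence and any number of field components, and it needs no assumption on the field derivatives of the solution.
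\end{abstract}

\maketitle

\section{Introduction}

Averages over quenched disorder are most often computed with $n$ copies, or replicas, of the system, and this can be done in two ways. In the first, all replicas feel the same source and $n$ is sent to zero. The replica symmetric (RS) solution may then become unstable toward spontaneous replica symmetry breaking (RSB) \cite{mezard87}, and the instability is detected by the replicon operator $\Lambda_R$ of de Almeida and Thouless \cite{almeida78}. In the second, which underlies the functional renormalization group (FRG) \cite{fisher86,ledoussal03,tarjus20}, each replica has its own source and all quantities are ordered by the number of free replica sums they contain. The naive solution then fails through a cusp, which appears in 2-replica functions when their two field arguments merge.

The link between the two phenomena was first explored for elastic manifolds in a random potential. Balents, Bouchaud and M\'ezard \cite{balents96} related RSB to shocks in the coarse-grained potential, and Le Doussal and Wiese \cite{ledoussal02,ledoussal03} found that, for infinitely many field components, the cusp is born precisely where the replicon vanishes. The general result is due to Mouhanna and Tarjus \cite{mouhanna10}. Using the 2-particle irreducible (2PI) effective action, they identified the operator $\Lambda^{[0]}$ that must become singular for a cusp to appear, and they showed that $\Lambda^{[0]}=\Lambda_R$ without any mean-field approximation. They later applied this to the random anisotropy model \cite{mouhanna16}.

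Their proof, the only general one we know of, differentiates the Schwinger-Dyson equation along its solution with respect to the difference of two replica fields. This brings in five components of the Hessian and the field derivatives of all the propagators. The restricted replica sums are regrouped, and the solution is expanded in free sums. The unwanted terms are then shown to cancel, on the assumption that the derivatives of the solution are bounded and its free sums nonsingular.

Here we obtain the identity by computing one derivative in two ways. We divide the replicas into two groups and change only the propagator that connects them. The fields stay fixed and the Schwinger-Dyson equation is not used. All that is required is the expansion in free replica sums through which $\Lambda^{[0]}$ is defined, with differentiable coefficients and with the usual term-by-term limit $n\to0$.

Two groups of replicas are an old device. They appear in early RSB schemes \cite{bray78,blandin80} and in work on real replicas and chaos \cite{kondor89,franz92,ritort94}, and the Hessian in a two-group background has been block diagonalized by Temesv\'ari \cite{temesvari07}. The closest precedent is the work of Le Doussal, M\"uller and Wiese \cite{ledoussal08}, who used two groups to compute the FRG correlator of the manifold model with infinitely many components. The sorting of replica pairs by their common indices is that of Ref.~[\onlinecite{almeida78}]. Our contribution is to observe that these two ideas suffice to prove the general identity.

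The paper proceeds as follows. Section II recalls the formalism and states the assumptions, and section III gives the equations of the two schemes. In section IV we define the two operators and prove that they are equal. Section V contains a few comments, and the appendix works out an example.

\section{2PI formalism and free replica sums}

After the disorder average, the action for the replica fields $\chi_a$, each with $N\ge1$ components, reads
\begin{equation}
S_{rep}=\sum_a S_1[\chi_a]-\frac12\sum_{a,b}S_2[\chi_a,\chi_b]+\cdots ,
\label{action}
\end{equation}
where $S_p$ is the $p$th cumulant of the random action. No particular form of the cumulants is needed. The 2PI effective action depends on the average fields $\phi_a$ and on the propagators $G_{ab}$. Up to a constant it is \cite{cornwall74}
\begin{equation}
\Gamma_{2PI}=S_{rep}[\phi]+\frac12{\rm Tr}\ln G^{-1}
+\frac12{\rm Tr}\,G_0^{-1}G+\Gamma_2 .
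\end{equation}
Here $G_0^{-1}$ is the second derivative of $S_{rep}$ at $\phi$, and $\Gamma_2$ is the sum of the 2PI vacuum diagrams whose lines are $G$ and whose vertices are the higher derivatives of $S_{rep}$.

We take uniform fields and translationally invariant propagators. Each $G_{ab}$ is a kernel in space and in the component indices, which we leave implicit, and $G_{ba}=G_{ab}^T$. By the ``scalar case'' we mean $N=1$ with inversion symmetry in space, so that $G_{ab}(q)=G_{ba}(q)$ is an even function of the momentum.

We define the gradient $E$ of the effective action by $\delta\Gamma_{2PI}=\frac12{\rm Tr}\,E\,\delta G$ at fixed fields, with $E_{ba}=E_{ab}^T$. Thus
\begin{equation}
E_{ab}=-[G^{-1}]_{ab}+[G_0^{-1}]_{ab}-\Sigma_{ab},
\label{defE}
\end{equation}
where $\Sigma=-2\,\delta\Gamma_2/\delta G$ is the self-energy. The Schwinger-Dyson equation is $E=0$. We shall however regard $E$ as a function of independent variables $\phi$ and $G$.

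To expand $E$ in free replica sums \cite{ledoussal03,ledoussal04,tarjus20}, one writes
\begin{equation}
G_{ab}=\widehat G_a\,\delta_{ab}+\widetilde G_{ab}.
\label{split}
\end{equation}
We collect the variables attached to a single replica in
\begin{equation}
u_a=(\phi_a,\widehat G_a,\widetilde G_{aa}).
\end{equation}
By Eqs.~(\ref{action}) and (\ref{split}), $G_0^{-1}$ and every diagram of $\Sigma$ consist of unrestricted replica sums, Kronecker symbols, and functions of the $u_e$ and $\widetilde G_{ef}$. So does every term of the series $G^{-1}=\widehat G^{-1}-\widehat G^{-1}\widetilde G\,\widehat G^{-1}+\cdots$. One uses the Kronecker symbols to eliminate as many sums as possible, after which only $\delta_{ab}$ can remain. This gives $E_{ab}=\widehat E_a\delta_{ab}+\widetilde E_{ab}$, with
\begin{equation}
\begin{split}
\widetilde E_{ab}={}&\widetilde E^{[0]}(u_a,u_b;\widetilde G_{ab})\\
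&+\sum_{p\ge1}\ \sum_{e_1,\dots,e_p}\widetilde E^{[p]}_{ab|e_1\dots e_p},
\end{split}
\label{expansion}
\end{equation}
and likewise $\widehat E_a=\widehat E^{[0]}(u_a)+\cdots$. The summand of order $p$ is a function of the $u_i$ and $\widetilde G_{ij}$, with $i,j$ taken from the list $a,b,e_1,\dots,e_p$. It depends on the replica labels only through these arguments, and it does not depend on $n$. The term without sums is
\begin{equation}
\begin{split}
\widetilde E^{[0]}(u_a,u_b;X)={}&\widehat G_a^{-1}X\,\widehat G_b^{-1}
-S_2^{(1,1)}(\phi_a,\phi_b)\\
&-\widetilde\Sigma^{[0]}(u_a,u_b;X),
\end{split}
\label{E0}
\end{equation}
where $S_2^{(1,1)}$ is the mixed second derivative of $S_2$ and $\widetilde\Sigma^{[0]}$ is the part of $\Sigma_{ab}$ with neither a sum nor a factor $\delta_{ab}$.

We work under the following two conditions, which also underlie Ref.~[\onlinecite{mouhanna10}].

(i) Near the point considered, $E$ has the expansion just described, and its coefficients are continuously differentiable functions of the independent variables $u$ and $\widetilde G$.

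(ii) The expansion is differentiated, and continued to $n=0$, term by term.

Condition (i) concerns the functional $E$ and says nothing about the way a solution of $E=0$ depends on the fields. The coefficients may be exact or may come from a loop or $1/N$ approximation. Condition (ii) is the replica prescription, whose probabilistic justification is not our subject.

\section{Solutions in the RS and explicit RSB schemes}

An RS configuration has $\phi_a=\phi$ and $G_{ab}=G_C\delta_{ab}+G_D$. In other words, all $\widetilde G_{ab}$ equal $G_D$ and all $u_a$ equal $u=(\phi,G_C,G_D)$. Each free sum then gives a factor $n$, and the Schwinger-Dyson equation at $n=0$ is
\begin{equation}
\widehat E^{[0]}(u)=0,\qquad \widetilde E^{[0]}(u,u;G_D)=0 .
\label{RS}
\end{equation}

With explicit RSB, the solution is itself sought as an expansion in free sums, starting with $\widehat G_a=\widehat G^{[0]}(\phi_a)$ and $\widetilde G_{ab}=\widetilde G^{[0]}(\phi_a,\phi_b)$. The corrections only add sums to Eq.~(\ref{expansion}). Setting $u(\phi)=(\phi,\widehat G^{[0]}(\phi),\widetilde G^{[0]}(\phi,\phi))$, one therefore finds at zeroth order $\widehat E^{[0]}(u(\phi_a))=0$ and
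\begin{equation}
\widetilde E^{[0]}\big(u(\phi_a),u(\phi_b);\widetilde G^{[0]}(\phi_a,\phi_b)\big)=0 .
\label{tworeplica}
\end{equation}
For $\phi_a=\phi_b$ these are Eqs.~(\ref{RS}). The two schemes are compared on a common solution, $\widehat G^{[0]}(\phi)=G_C$ and $\widetilde G^{[0]}(\phi,\phi)=G_D$.

\section{Stability operators}

\subsection{The replicon of the RS solution}

For $a\ne b$ and $c\ne d$, let
\begin{equation}
H_{ab,cd}=\frac{\delta E_{ab}}{\delta G_{cd}},
\end{equation}
where $G_{dc}=G_{cd}^T$ is varied together with $G_{cd}$. This is the Hessian of $\Gamma_{2PI}$ in the independent off-diagonal propagators. Each entry is a linear operator on kernels. In the scalar case it acts as $\psi\mapsto\int_{q'}H_{ab,cd}(q,q')\psi(q')$.

In an RS configuration, permutation symmetry implies that the operators
\begin{equation}
\begin{gathered}
\Lambda_1=H_{ab,ab},\qquad \Lambda_3=H_{ab,cd},\\
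\Lambda_2=\tfrac12\left(H_{ab,ad}+H_{ab,cb}\right)
\end{gathered}
\label{Lambdai}
\end{equation}
are the same for every choice of four distinct replicas $a,b,c,d$. The replicon operator is \cite{almeida78,mouhanna10}
\begin{equation}
\Lambda_R=\left(\Lambda_1-2\Lambda_2+\Lambda_3\right)\big|_{n=0}.
\label{replicon}
\end{equation}
With this normalization $\Lambda_R=G_C^{-2}$ for a Gaussian scalar theory (see the appendix).

The meaning of $n=0$ is unambiguous. We hold $u$ fixed, for instance at a solution of Eqs.~(\ref{RS}). Differentiating the term of order $p$ in Eq.~(\ref{expansion}) with respect to $\widetilde G_{cd}$ fixes at most two summation indices, and each remaining index gives a factor $n$. This term therefore contributes a polynomial in $n$ to each $\Lambda_i$, and only the terms with $p\le2$ survive at $n=0$.

\subsection{The operator signaling a cusp}

The operator introduced in Ref.~[\onlinecite{mouhanna10}] is the linearization of Eq.~(\ref{tworeplica}) in its last argument,
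\begin{equation}
\Lambda^{[0]}(\phi_a,\phi_b)=
\frac{\delta\widetilde E^{[0]}\big(u(\phi_a),u(\phi_b);X\big)}{\delta X},
\label{Lambda0}
\end{equation}
evaluated at $X=\widetilde G^{[0]}(\phi_a,\phi_b)$. In the scalar case, Eq.~(\ref{E0}) gives its kernel in the form used there,
\begin{equation}
\frac{\delta(q+q')}{\widehat G^{[0]}(q;\phi_a)\,\widehat G^{[0]}(q;\phi_b)}
-\frac{\delta\widetilde\Sigma^{[0]}(q;\phi_a,\phi_b)}
{\delta\widetilde G^{[0]}(q';\phi_a,\phi_b)} .
\end{equation}

For completeness we show why it signals a nonanalyticity. The rest of this subsection is not needed for the proof of the identity. Suppose, as in Ref.~[\onlinecite{mouhanna10}], that only the 2-replica function can be singular. Precisely, let $\widetilde E^{[0]}$ and $u(\phi)$ be analytic, the kernels being elements of a Banach space (of finite dimension on a finite lattice).

If $\Lambda^{[0]}(\phi,\phi)$ has a bounded inverse, the analytic implicit function theorem applies to Eq.~(\ref{tworeplica}). For $\phi_a,\phi_b$ close to $\phi$ there is then exactly one solution close to $G_D$, and it is analytic in both fields. Hence a solution that is continuous but not analytic at $(\phi,\phi)$ can exist only if zero is in the spectrum of $\Lambda^{[0]}(\phi,\phi)$.

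In the scalar case, the amplitude of a cusp is itself a zero mode. Assume that
\begin{equation}
\delta X\equiv\widetilde G^{[0]}(\phi+y,\phi-y)-G_D
=|y|^\alpha\Psi+o(|y|^\alpha)
\end{equation}
with $0<\alpha<2$. The function $\widetilde E^{[0]}(u(\phi+y),u(\phi-y);X)$ is even in $y$, so Taylor's formula turns Eq.~(\ref{tworeplica}) into $\Lambda^{[0]}(\phi,\phi)\,\delta X=O(y^2+\|\delta X\|^2)$. Dividing by $|y|^\alpha$ and letting $y\to0$ gives $\Lambda^{[0]}(\phi,\phi)\Psi=0$.

\subsection{Proof of the identity}

We now show that, under conditions (i) and (ii),
\begin{equation}
\Lambda^{[0]}(\phi,\phi)=\Lambda_R .
\label{main}
\end{equation}

Take $n=2m$ replicas, $m\ge2$, in the RS configuration $u$, and divide them into two groups $A$ and $B$ of size $m$. Given any kernel $\psi$, set
\begin{equation}
\widetilde G_{cd}=\widetilde G_{dc}^{\,T}=G_D+t\psi
\qquad (c\in A,\ d\in B),
\label{deformation}
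\end{equation}
and leave all other variables unchanged. Fix $a\in A$ and $b\in B$. We compute $\dot E_{ab}=dE_{ab}/dt$ at $t=0$ in two ways.

First, the chain rule gives $\dot E_{ab}=\sum_{c\in A,\,d\in B}H_{ab,cd}\,\psi$. Among the pairs $(c,d)$, one is $(a,b)$, $m-1$ share only $a$ with it, $m-1$ share only $b$, and $(m-1)^2$ share no index. Thus
\begin{equation}
\dot E_{ab}=\left[\Lambda_1+2(m-1)\Lambda_2+(m-1)^2\Lambda_3\right]\psi .
\label{first}
\end{equation}

Second, since $a\ne b$, $E_{ab}$ is given by Eq.~(\ref{expansion}). All the $u_e$ equal $u$, and $\widetilde G_{ef}$ depends only on the groups to which $e$ and $f$ belong, even when $e=f$. Each free sum is therefore $m$ times a sum over the two groups, and the term of order $p$ is $m^p$ times a function of $t$ that does not depend on $m$. The term of order zero is $\widetilde E^{[0]}(u,u;G_D+t\psi)$. Thus
\begin{equation}
\dot E_{ab}=\Lambda^{[0]}(\phi,\phi)\,\psi+\sum_{p\ge1}m^p\,r_p ,
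\label{second}
\end{equation}
with kernels $r_p$ independent of $m$.

Both computations apply to each term of Eq.~(\ref{expansion}) separately. For each term they yield two polynomials in $m$ that agree for all integers $m\ge2$, and hence also at $m=0$. There, Eq.~(\ref{first}) is $\Lambda_R\psi$ and Eq.~(\ref{second}) is $\Lambda^{[0]}(\phi,\phi)\psi$. As $\psi$ is arbitrary, Eq.~(\ref{main}) is proved.

\section{Discussion}

The proof shows why the replicon is the combination that appears. Discarding the free sums amounts to replacing each of the replicas $a$ and $b$ by a group of size zero. In such a group a given replica has $-1$ companions, and the numbers of pairs in Eq.~(\ref{first}) become $1$, $-2$ and $1$.

The two operators have been compared on an arbitrary kernel, so their whole spectra coincide. Since $E=0$ was never used, the equality holds in every RS configuration where (i) and (ii) apply, whether or not it is a solution and whatever the sign of the replicon. Under the analyticity assumptions of section IV B, it follows that a continuous $\widetilde G^{[0]}$ can be nonanalytic at equal fields only where the replicon is not invertible. As in Ref.~[\onlinecite{mouhanna10}], this is a necessary condition. Whether a cusp or spontaneous RSB actually occurs must be decided model by model.

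The same count also interprets $\Lambda^{[0]}$ at unequal fields. Give the field $\phi$ to group $A$ and the field $\phi'$ to group $B$, and start from $u_e=u(\phi_e)$ and $\widetilde G_{ef}=\widetilde G^{[0]}(\phi_e,\phi_f)$. Equation (\ref{first}) needs only the permutations within each group, and Eq.~(\ref{second}) only the fact that the variables are determined by the groups. Therefore $\Lambda^{[0]}(\phi,\phi')$ is the value at $m=0$ of
\begin{equation}
H_{ab,ab}-H_{ab,ad}-H_{ab,cb}+H_{ab,cd},
\end{equation}
with $a\ne c$ in $A$ and $b\ne d$ in $B$.

\appendix
\section{An example with a local self-energy}

In the scalar case, suppose that for $a\ne b$
\begin{equation}
E_{ab}(q)=-[G^{-1}(q)]_{ab}
-f\Big(\phi_a,\phi_b,\int_{q'}G_{ab}(q')\Big).
\end{equation}
In an RS configuration $[G^{-1}]_{ab}=g\,\delta_{ab}+h$, where
\begin{equation}
g=\frac1{G_C},\qquad h=-\frac{G_D}{G_C(G_C+nG_D)} .
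\end{equation}
Let $f'$ be the derivative of $f$ in its last argument, and let $P\psi=\int_{q'}\psi(q')$. From $\delta(-G^{-1})=G^{-1}\delta G\,G^{-1}$ one finds
\begin{equation}
\begin{gathered}
\Lambda_1=g^2+2gh+2h^2-f'P,\\
\Lambda_2=gh+2h^2,\qquad \Lambda_3=2h^2 .
\end{gathered}
\end{equation}
The bracket in Eq.~(\ref{first}) is then
\begin{equation}
g^2-f'P+2m\,gh+2m^2h^2 ,
\end{equation}
which has the form of Eq.~(\ref{second}). At $m=0$ it gives $\Lambda_R=G_C^{-2}-f'P$, and this is indeed the derivative of $\widetilde E^{[0]}=G_C^{-2}X-f(\phi,\phi,PX)$ with respect to $X$. A zero mode $\psi=G_C^2$ appears when $f'\int_qG_C^2=1$, in agreement with Appendix B of Ref.~[\onlinecite{mouhanna10}].

The example also fixes the normalization. Reference [\onlinecite{mouhanna10}] introduces the $\Lambda_i$ as averages of $2\,\delta^2\Gamma_{2PI}/\delta G_{ab}\delta G_{cd}$ over the four orderings of the two pairs, with $G_{ab}$ and $G_{ba}$ treated as independent. Read literally, these averages are one half of the operators in Eq.~(\ref{Lambdai}). The factor has no effect on stability or on zero modes. We have used the normalization of the explicit formulas of that reference, in which $\Lambda_R$ begins with $G_C^{-2}$.

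\end{document}
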